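\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Energy}{\textbf{EnergyCS}}
\newcommand{\Decoy}{\textbf{DecoyCS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Price of False Discovery Control in Compressive Sensing: Optimal Recovery with Fixed and Knockoff-Randomized Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff-guided compressive sensing, proposed by Zhang and Xiong, aims to reconstruct an $s$-sparse signal in $\R^n$ from $m$ noisy measurements while keeping the false discovery rate (FDR) of the reported support below $q$. Its guarantee assumes a gap between the measurement matrix and its knockoff. Under the accompanying eigenvalue condition, this gap is zero whenever $m<n$. We give a procedure with finite-sample FDR at most $q$ for every fixed matrix that is injective on $s$-sparse vectors, with no condition on the signal amplitudes. If the restricted isometry constant is $\delta\le 1/4$, it runs in polynomial time and has mean squared error at most a constant times
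\[
\frac{\sigma^2 s}{m}\Big[\log\frac{en}{qs}+\delta^2\min\Big\{\frac1q,s\Big\}\log\frac{en}{s}\Big].
\]
We prove that the polynomial dependence on $1/q$ is unavoidable. The bound is optimal up to constants for a typical fixed Gaussian matrix whenever $\min\{1/q,s\}\le(n/s)^{1-\epsilon}$, and no matrix with $m\le n/2$ beats the Gaussian one by more than logarithmic factors. Finally, we show that drawing the columns at random from a dictionary of knockoffs removes the second term. This converts any decoder into one with FDR at most $q$, for every signal and noise law, and multiplies its error by at most $\sqrt3$.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a sparse vector $x\in\R^n$ from measurements
\begin{equation}\label{eq:model}
y=Ax+w,\qquad A\in\R^{m\times n},\qquad w\sim\mathcal N(0,\nu^2I_m),\qquad \nu=\sigma/\sqrt m,
\end{equation}
where $m$ is much smaller than $n$. When the nonzero entries of a reconstruction are read as findings, a small Euclidean error is not enough. The reported support $\hat S$ should also contain few indices outside $S=\operatorname{supp}(x)$. This is measured by the false discovery rate \cite{BH},
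\[
\mathrm{FDR}=\E[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\hat S\setminus S|}{|\hat S|\vee1}.
\]

Zhang and Xiong \cite{ZX} pursue both goals with a fixed-X knockoff filter followed by least squares. Their main result asserts that $\mathrm{FDR}\le q$, that $S\subseteq\hat S$ with high probability, and that the error is $O(\sigma\sqrt{s\log n/m})$ when $q=O(s/m)$. It has three limitations.
\begin{itemize}
\item \textbf{No Compression:} Its hypotheses cannot all hold for a nonzero signal when $m<n$ (Section~\ref{sec:knock}).
\item \textbf{Signal-Dependent Conditions:} Every nonzero coordinate must beat its knockoff by a margin, and the falsely selected columns must be orthogonal to the true ones.
\item \textbf{No Optimality:} It does not say how the best possible error depends on $q$.
\end{itemize}

We remove these hypotheses and determine the dependence on $q$. Throughout, $3s\le n$ and
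\[
L=\log\frac{en}{s},\qquad L_q=\log\frac{en}{qs},\qquad J=\min\Big\{\frac1q,\,s\Big\}.
\]
The paper makes the following contributions.
\begin{itemize}
\item \textbf{Guarantees for Fixed Matrices:} Our procedure \Energy{} controls the FDR for all $s$-sparse signals and all $q\in(0,1)$. Under restricted isometry its mean squared error is $O(\nu^2s[L_q+\delta^2JL])$. For fixed $q$ this is the minimax order $\nu^2s\log(n/s)$.
\item \textbf{A Lower Bound for Every Matrix:} If $m\le n/2$, FDR control forces a mean squared error of order at least $\nu^2s[L_q+Js/(m\log m)]$, whatever the matrix and the procedure. Up to logarithms, the level $q\asymp s/m$ of \cite{ZX} is thus the smallest one that comes free of charge when $m\ll s^2$.
\item \textbf{The Exact Order for Gaussian Matrices:} For a typical Gaussian matrix, held fixed, the optimal error has order $\nu^2s[L_q+JsL^2/m]$ when $J\le(n/s)^{1-\epsilon}$.
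\item \textbf{Knockoffs That Remove the Price:} Our procedure \Decoy{} randomizes the matrix within a knockoff dictionary. It attains the optimal order $\nu^2sL_q$ from $O(sL_q)$ measurements.
\end{itemize}

\section{Related Work}

\subsection{Sparse Reconstruction and Support Recovery}
The squared error $\nu^2s\log(n/s)$ is minimax for well-conditioned matrices and is attained by the Lasso and SLOPE \cite{BLT}. For Gaussian designs the sharp constant is $2$ \cite{SC}. Thresholding an accurate estimator leaves $O(s)$ false positives \cite{GBZ}, but this does not bound their proportion among the selections. Chen, Li, Tian and Zhu \cite{CLTZ} study sup-norm recovery with Gaussian matrices. They show that about $s\log n$ measurements suffice if signal and noise are independent of the matrix, while about $s^2$ are needed if both may depend on it.

\subsection{Knockoff Filters}
Fixed-X knockoffs \cite{BC15} control the FDR in finite samples when the matrix has full column rank. Their high-dimensional version \cite{BC19} screens the variables first, and its guarantee concerns the reduced model unless screening keeps the whole support. Model-X knockoffs \cite{CFJL} allow $m<n$ and average the FDR over a random design. Filters with several knockoffs per variable appear in \cite{GZ,EK}. Spector and Janson \cite{SJ} derive the power of a knockoff filter from the estimation accuracy of its statistics.

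\subsection{FDR Control and Estimation Accuracy}
The link between FDR thresholding and minimax estimation goes back to \cite{ABDJ}. Debiased estimators give asymptotic FDR control for random designs \cite{JJ}. Apart from \cite{ZX}, the closest work is that of Song and Cheng \cite{SongCheng}. They show that rate-minimax estimators can have FDR polynomially small in $s/n$, and no smaller. Their upper bound covers normal means, and random Gaussian designs with $s^2\log^2(n/s)=o(m)$.

\subsection{Discussion}
Our guarantees hold for a given matrix, in finite samples, with as few as $O(sL)$ measurements. In this range the cost of a small $q$ turns out to be polynomial in $1/q$, whereas in the regimes of \cite{SongCheng} it is logarithmic.

Several ingredients are borrowed. The one-step correction is the usual debiasing device \cite{ZZ}. Lemma~\ref{lem:energy} is a relative of the e-BH procedure \cite{WR} and its randomized forms \cite{XR}. Lemma~\ref{lem:shift} matches characteristic functions on an interval, as in \cite{CJ,KG}. Lemma~\ref{lem:volume} is a known maximum-volume argument \cite{HM,MO}. Theorem~\ref{thm:gauss} adapts the planted correlations of \cite{CG} to a matrix that is held fixed. The FDR half of Theorem~\ref{thm:decoy} is the martingale argument of \cite{BC15}, applied to multiple model-X knockoffs. Our contribution in that theorem is the pair of error inequalities.

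\section{\Energy{} and \Decoy{}: Frameworks and Algorithms}

\subsection{Framework Overview}
We write $A_j$ for a column, $A_T$ for a submatrix, and $u_T$ for the vector $u$ with its entries outside $T$ set to zero. Unmarked norms are Euclidean or operator norms, and $c,C$ are positive absolute constants. Let
\[
\kappa=\min_{\|u\|=1,\ \|u\|_0\le2s}\|Au\|,\qquad \delta\ \ge\ \max_{|T|\le3s}\|A_T^\top A_T-I\|,
\]
where $\delta$ is any known upper bound and may exceed $1$.

\Energy{} starts from an $s$-sparse pilot estimate $\check x$ with accuracy constant $\Gamma$ (Assumption~\ref{as:pilot}). The quantity
\[
\Delta=\Gamma\min\{\delta,1\}^2
\]
measures how much of the pilot's error can leak into the null coordinates. Algorithm~\ref{alg:energy} scores the coordinates, selects a support, and estimates the signal on it.

\begin{algorithm}[ht]
\caption{\Energy{}: recovery with a fixed matrix}\label{alg:energy}
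\begin{algorithmic}[1]
\Require $y,A,s,\nu,q,\delta$, and a pilot $\check x$ with constant $\Gamma$
\State $z\gets\check x+A^\top(y-A\check x)$ if $\delta\le1$, and $z\gets\check x$ otherwise
\State $\lambda\gets\nu\sqrt{2\log(n/(qs))}$ and $v_j\gets\operatorname{sgn}(z_j)(|z_j|-\lambda)_+$
\State $T_0\gets$ the indices of the $s$ largest $|z_j|$, and $W_j\gets|v_j|\,\mathbf 1\{j\in T_0\}$
\State $E\gets8\nu^2s(1+\Delta L/q)$ and $\tau_{\max}\gets\nu\sqrt{2\log(4s)}+\nu\sqrt{\Delta(sL+\log(4/q))}$
\State Draw $U$ uniformly from $[0,1]$
\State $\tau_U\gets\sup\{t\ge0:\sum_j\min\{W_j^2,t^2\}\le UE\}$
\State \Return $\hat S=\{j:W_j>\min\{\tau_U,\tau_{\max}\}\}$ and $\hat x=v_{\hat S}$
\end{algorithmic}
\end{algorithm}

\subsection{Knockoff Construction under Compression}\label{sec:knock}
A fixed-X knockoff satisfies $\tilde A^\top\tilde A=A^\top A$ and $A^\top\tilde A=A^\top A-D$, where $D$ is diagonal and $0\preceq D\preceq2A^\top A$. Suppose that $m<n$ and that any $m$ columns of $A$ are independent, as condition (A2.1) of \cite{ZX} requires. Any $m+1$ columns then satisfy a linear relation with no zero coefficient. So for each $j$ there is $u\in\ker A$ with $u_j\ne0$, and $u^\top Du=0$ forces $D_{jj}=0$. Hence $\|A_j-\tilde A_j\|^2=2D_{jj}=0$. All knockoff statistics vanish, and the margin condition (A1.1b) of \cite{ZX} fails for every $x\neq0$.

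Useful knockoffs can instead be built before measuring. Fix a dictionary $B$ with $K$ candidate columns for each coordinate. Measure with one candidate chosen at random, and keep the others as knockoffs. With labels $c_j$ as in Algorithm~\ref{alg:decoy}, we have $y=Bx^\uparrow+w$, where $x^\uparrow_{jk}=x_j\mathbf 1\{k=c_j\}$ is as sparse as $x$.

\begin{algorithm}[ht]
\caption{\Decoy{}: recovery with a knockoff-randomized matrix}\label{alg:decoy}
\begin{algorithmic}[1]
\Require $q$, $K=\lceil1/q\rceil+1$, a dictionary $B=(B_{jk})\in\R^{m\times nK}$, a decoder $\mathcal D$
\State Draw $c_1,\dots,c_n$ independently and uniformly from $\{1,\dots,K\}$
\State Measure $y=Ax+w$ with $A_j=B_{jc_j}$
\State $z\gets\mathcal D(B,y)\in\R^{nK}$ \Comment{the decoder does not see the labels}
\State $W_j\gets\pm\max_k|z_{jk}|$, with the plus sign if and only if the first maximizer is $c_j$
\State $N^\pm(t)\gets|\{j:\pm W_j\ge t\}|$
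\State $\tau\gets$ the least nonzero value $t$ among the $|W_j|$ with $N^+(t)>N^-(t)$, or $\infty$ if there is none
\State \Return $\hat S=\{j:W_j\ge\tau\}$ and $\hat x_j=z_{jc_j}\mathbf 1\{j\in\hat S\}$
\end{algorithmic}
\end{algorithm}

\subsection{Support Selection and Signal Estimation}
Both thresholds limit the energy of the discarded entries, which is why no amplitude condition is needed. The form of $\tau_U$ matters here. A step-up rule that compares the $k$-th largest $W_j^2$ with $E/k$ can discard energy of order $E\log s$, whereas $\tau_U$ never discards more than $E$. Least squares on $\hat S$, as in \cite{ZX}, may replace the last step of Algorithm~\ref{alg:energy} (Remark~\ref{rem:ls}).

\subsection{Discussions}
\begin{remark}[Practical Considerations]
\Energy{} needs upper bounds on $s$, $\sigma$, $\delta$ and $\Gamma$. Beyond the pilot it costs $O(mn+n\log n)$ operations. Its FDR is an average over $w$ and $U$ only, so the signal may depend on the matrix. \Decoy{} needs none of these bounds for FDR control and makes one call to a decoder in dimension $nK$. Its FDR is an average over the labels, so the signal must not depend on them.
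\end{remark}

\section{Main Results}

A \emph{procedure} is a possibly randomized rule that returns a set $\hat S$ and a vector $\hat x$ supported in $\hat S$. For a fixed matrix define
\[
\Risk(A,s,q)=\inf\ \sup_{\|x\|_0\le s}\E\|\hat x-x\|^2,
\]
where the infimum is over procedures with $\mathrm{FDR}\le q$ for every $s$-sparse $x$. The next proposition collects the conclusions of Theorems~\ref{thm:fdr}--\ref{thm:decoy}.

\begin{proposition}[Recovery Guarantees and Their Optimality]
Consider model \eqref{eq:model} with unit-norm columns.
\begin{enumerate}
\item \textbf{FDR Control:} If $\kappa>0$, \Energy{} with a best-subset pilot has $\mathrm{FDR}\le q$ for all $q\in(0,1)$ and all $s$-sparse $x$.
\item \textbf{Reconstruction Error:} Its mean squared error is at most $C\nu^2s[(1+\Delta)L_q+\Delta JL]$, with $\Delta=32\min\{\delta,1\}^2/\kappa^2$. If $\delta\le1/4$, a polynomial-time pilot gives $\mathrm{FDR}\le q$ and
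\[
\E\|\hat x-x\|^2\le C\nu^2s\,[L_q+\delta^2JL].
\]
\item \textbf{Lower Bound:} If $4\le s\le m\le n/2$ and $q\le1/64$, every $A$ satisfies
\[
\Risk(A,s,q)\ge c\,\nu^2s\Big[L_q+\frac{Js}{m\log m}\Big].
\]
\item \textbf{Exact Order:} Fix $\epsilon>0$. Let $s\ge4$, $q\le1/64$, $m\ge CsL$ and $J\le(n/s)^{1-\epsilon}$. With probability tending to one as $n/s\to\infty$, a Gaussian matrix with normalized columns satisfies
\[
\Risk(A,s,q)\asymp_\epsilon\nu^2s\Big[L_q+\frac{JsL^2}{m}\Big].
\]
\item \textbf{Knockoff Randomization:} If $m\ge CsL_q$, there is a dictionary for which \Decoy{} has $\mathrm{FDR}\le q$ and $\E\|\hat x-x\|^2\le C\nu^2sL_q$ for each $s$-sparse $x$.
\end{enumerate}
\end{proposition}

\subsection{FDR Control and Support Inclusion for a Fixed Matrix}

\begin{assumption}[Measurement Model]\label{as:model}
Model \eqref{eq:model} holds, $\|A_j\|=1$ for all $j$, and $\|x\|_0\le s$.
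\end{assumption}

\begin{assumption}[Pilot Accuracy]\label{as:pilot}
The pilot $\check x$ is $s$-sparse, and for all $s$-sparse $x$ and all $u\ge0$,
\[
\Pp\big(\|\check x-x\|^2>\Gamma\nu^2(sL+u)\big)\le e^{-u}.
\]
\end{assumption}

The following standard lemma shows that a pilot exists as soon as $\kappa>0$. This condition is necessary. If $\kappa=0$, two $s$-sparse vectors arbitrarily far apart have the same measurements, so $\Risk=\infty$.

\begin{lemma}[Pilots]\label{lem:pilot}
Under Assumption~\ref{as:model}, Assumption~\ref{as:pilot} holds in both of the following cases.
\begin{enumerate}
\item[(a)] $\kappa>0$, $\check x$ minimizes $\|y-Au\|$ over $s$-sparse $u$, and $\Gamma=32/\kappa^2$.
\item[(b)] $\delta\le1/4$, $\Gamma=300$, and $\check x$ is the iterate $x^{(k)}$ of iterative hard thresholding \cite{BD} started at $0$, where $k\ge1$ is the least integer with $2^{-k}\|A^\top y\|\le\nu$.
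\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_T$ project onto the span of $A_T$, and put $M=\max_{|T|=2s}\|P_Tw\|$. Then $\E e^{M^2/(4\nu^2)}\le\binom n{2s}2^s\le e^{2sL}$, so
\begin{equation}\label{eq:M}
\Pp\big(M^2>8\nu^2(sL+u)\big)\le e^{-u}.
\end{equation}

(a) Optimality gives $\|A(\check x-x)\|^2\le2\langle w,A(\check x-x)\rangle\le2M\|A(\check x-x)\|$. Hence $\|\check x-x\|\le2M/\kappa$.

(b) The iterate $x^{(k+1)}$ keeps the $s$ largest entries of $f=x^{(k)}+A^\top(y-Ax^{(k)})$. Put $T=S\cup\operatorname{supp}x^{(k+1)}$ and $M'=\sqrt{5/4}\,M$. Since $x^{(k+1)}$ is a best $s$-sparse approximation of $f_T$,
\[
\|x^{(k+1)}-x\|\le2\|(f-x)_T\|\le\tfrac12\|x^{(k)}-x\|+2M'.
\]
Thus $\|x^{(k)}-x\|\le2^{-k}\|x\|+4M'$. Also $\|x\|\le\frac43(\|A^\top y\|+M')$, so $\|\check x-x\|\le\frac43\nu+\frac{14}3M'$. Now apply \eqref{eq:M}.
\end{proof}

\begin{theorem}[FDR Control and Support Inclusion]\label{thm:fdr}
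Under Assumptions~\ref{as:model}--\ref{as:pilot}, \Energy{} has $\mathrm{FDR}\le q$ for every $q\in(0,1)$. Moreover, for $\eta\in(0,1)$, we have $\Pp(S\subseteq\hat S)\ge1-\eta$ whenever
\[
\min_{j\in S}x_j^2\ge C\nu^2\Big[(1+\Delta)\log\frac n{q\eta}+\Delta sL\Big].
\]
\end{theorem}

The proof rests on a lemma that allows any dependence among the scores.

\begin{lemma}[Energy Threshold]\label{lem:energy}
Let $W$ be a random vector with nonnegative entries, let $E>0$, and let $U$ be uniform on $[0,1]$ and independent of $W$. Define $\tau_U$ as in Algorithm~\ref{alg:energy} and put $\hat S_U=\{j:W_j>\tau_U\}$. Then
\[
\E\frac{|\hat S_U\setminus S|}{|\hat S_U|\vee1}\le\frac{\E\|W_{S^c}\|^2}{E},
\qquad\sum_{j\notin\hat S_U}W_j^2\le UE.
\]
\end{lemma}

\begin{proof}
Condition on $W$. Let $N(t)=|\{j:W_j>t\}|$ and $N_0(t)=|\{j\notin S:W_j>t\}|$. The function $F(t)=\sum_j\min\{W_j^2,t^2\}$ is continuous, and $F'(t)=2tN(t)$ outside a finite set. If $UE\ge\|W\|^2$, then $\tau_U=\infty$ and nothing is selected. Otherwise $\tau_U$ is the unique solution of $F(t)=UE$. On $[0,\|W\|_\infty)$ the law of $\tau_U$ therefore has density at most $2tN(t)/E$. The conditional mean of the FDP is at most
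\[
\int_0^{\|W\|_\infty}\frac{N_0(t)}{N(t)}\,\frac{2tN(t)}{E}\,dt=\frac{\|W_{S^c}\|^2}{E}.
\]
The discarded energy is at most $F(\tau_U)\le UE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Write $z=x+g+h$. If $\delta\le1$, take $g=A^\top w$ and $h=(I-A^\top A)(\check x-x)$. Otherwise take $g=0$ and $h=\check x-x$. Put $H=\min\{\delta,1\}\|\check x-x\|$. In both cases, for $t,u\ge0$,
\begin{equation}\label{eq:gh}
\Pp(|g_j|>t)\le e^{-t^2/(2\nu^2)},\qquad\max_{|T|\le s}\|h_T\|\le H,\qquad\Pp\big(H^2>\Delta\nu^2(sL+u)\big)\le e^{-u}.
\end{equation}
In particular $\E H^2\le2\Delta\nu^2sL$. Let $\zeta_j=(|g_j|-\lambda)_+$. Then
\[
\E\zeta_j^2\le e^{-\lambda^2/(2\nu^2)}\int_0^\infty2te^{-t^2/(2\nu^2)}dt=\frac{2\nu^2qs}{n}.
\]
For $j\notin S$ we have $W_j\le\zeta_j+|h_j|\mathbf 1\{j\in T_0\}$. Consequently
\begin{equation}\label{eq:null}
\E\|W_{S^c}\|^2\le2\E\|\zeta\|^2+2\E H^2\le4\nu^2s(q+\Delta L)=qE/2.
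\end{equation}
By Lemma~\ref{lem:energy}, $\hat S_U$ has FDR at most $q/2$.

If $\tau_U\le\tau_{\max}$, then $\hat S=\hat S_U$. Otherwise $\hat S$ contains a null index only if $\|\zeta\|_\infty+H>\tau_{\max}$. By \eqref{eq:gh}, this event has probability at most $n\cdot\frac{qs}n\cdot\frac1{4s}+\frac q4=\frac q2$. Hence $\mathrm{FDR}\le q$.

Next, \eqref{eq:gh} shows that with probability at least $1-\eta$,
\[
\|z-x\|_\infty\le\beta:=\nu\sqrt{2\log(2n/\eta)}+\nu\sqrt{\Delta(sL+\log(2/\eta))}.
\]
For large $C$ the amplitude condition gives $\min_{j\in S}|x_j|>2\beta+\lambda+\tau_{\max}$. On this event $S\subseteq T_0$, and $W_j>\tau_{\max}$ for all $j\in S$.
\end{proof}

\subsection{Reconstruction Error as a Function of the FDR Level}

\begin{theorem}[Reconstruction Error]\label{thm:upper}
Under Assumptions~\ref{as:model}--\ref{as:pilot}, let $\Psi=\nu^2s[(1+\Delta)L_q+\Delta JL]$. For every $q\in(0,1)$, \Energy{} satisfies $\E\|\hat x-x\|^2\le C\Psi$, and $\|\hat x-x\|^2\le C\Psi$ with probability at least $1-2e^{-sL}$. In addition,
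\begin{equation}\label{eq:sharp}
\big(\E\|\hat x-x\|^2\big)^{1/2}\le\nu\sqrt s\,\Big[\sqrt{2\log\frac n{qs}}+7\sqrt{1+\frac{\Delta L}q}\,\Big].
\end{equation}
\end{theorem}

\begin{proof}
Since $\hat S\subseteq T_0$,
\[
\|\hat x-x\|\le\|v_S-x\|+\|v_{T_0}-v_S\|+\|v_{T_0\setminus\hat S}\|.
\]
The first term is at most $\lambda\sqrt s+\|g_S\|+H$. For the second, note that $|S\setminus T_0|\le|T_0\setminus S|$, and that $T_0$ holds the largest entries of $v$. So this term is at most $\sqrt2\|v_{T_0\setminus S}\|=\sqrt2\|W_{S^c}\|$. The third term is controlled by Lemma~\ref{lem:energy} and by the cap $\tau_{\max}$. Altogether,
\begin{equation}\label{eq:master}
\|\hat x-x\|\le\lambda\sqrt s+(\|g_S\|+H)+\sqrt2\|W_{S^c}\|+\sqrt{\min\{UE,s\tau_{\max}^2\}}.
\end{equation}

Put $\theta^2=E/8$. By $\E\|g_S\|^2\le\nu^2s$, the bound on $\E H^2$ and \eqref{eq:null}, the last three terms have $L^2$ norms at most $\sqrt3\theta$, $\sqrt8\theta$ and $2\theta$. This proves \eqref{eq:sharp}.

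If $q\ge1/s$, then $E\le8\Psi$. If $q<1/s$, then $\log(4s)\le\log(4/q)\le L_q$, so $s\tau_{\max}^2\le4\Psi$. Also $\lambda^2s\le2\Psi$ and $\|W_{S^c}\|\le\|g_{T_0}\|+H$, while $\|g_T\|\le\sqrt2M$ for all $|T|\le s$. Thus \eqref{eq:master} gives
\[
\|\hat x-x\|^2\le C(\Psi+M^2+H^2).
\]
The remaining claims follow from \eqref{eq:M} and \eqref{eq:gh}.
\end{proof}

\begin{remark}[Leading Constant]
Suppose that $n/s\to\infty$, $\delta^2/q\to0$ and $\log(1/q)=o(L)$. With the pilot of Lemma~\ref{lem:pilot}(b), inequality \eqref{eq:sharp} gives mean squared error at most $(2+o(1))\nu^2s\log(n/s)$. This is the minimax constant of \cite{SC}, here obtained for a deterministic matrix together with finite-sample FDR control.
\end{remark}

\begin{remark}[Least Squares]\label{rem:ls}
The least squares fit $\hat x^{\rm LS}$ on $\hat S$ satisfies $A(\hat x^{\rm LS}-x)=P_{\hat S}w+(I-P_{\hat S})A(\hat x-x)$. Hence
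\[
\kappa^2\|\hat x^{\rm LS}-x\|^2\le M^2+(1+\delta)\|\hat x-x\|^2,
\]
so it has the same order of error when $\delta\le1/4$.
\end{remark}

\subsection{A Lower Bound for Every Measurement Matrix}

\begin{theorem}[Price of FDR Control]\label{thm:lower}
Let $4\le s\le m\le n/2$ and $q\le1/64$. Every $A\in\R^{m\times n}$ with unit-norm columns satisfies
\[
\Risk(A,s,q)\ge c\,\nu^2s\Big[L_q+\frac{Js}{m\log m}\Big].
\]
\end{theorem}

The idea is to erase about $8qs$ of the large entries of a signal and to conceal the erasure with other sparse entries. A procedure that cannot locate the erased entries must give up many of the remaining ones.

In this subsection and the next we rescale so that $\nu=1$, and assume $s\ge4$ and $q\le1/64$. Put $p=\lceil8qs\rceil$ and $G=\lfloor s/(2p)\rfloor$. Then $p\le s/4$ and $s/J\le p\le9s/J$, so
\begin{equation}\label{eq:pG}
G\ge2,\qquad G\ge J/36,\qquad pG\le s/2.
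\end{equation}
We need four lemmas. The first is a routine bound in the spirit of \cite{SongCheng}.

\begin{lemma}[Logarithmic Term]\label{lem:log}
For unit-norm columns, $\Risk(A,s,q)\ge csL_q$. The same bound holds if $A$ is random and independent of $(x,w)$, with FDR and error averaged over $A$.
\end{lemma}

\begin{proof}
Take $s$ disjoint sections of $N=\lfloor n/s\rfloor\ge3$ indices. Independently, let each section be empty with probability $1/2$. Otherwise let it contain one entry equal to $a=\sqrt{\log(N/(64q))}$, at a uniform position.

Let $S'=\hat S$ if $|\hat S|\le2s$, and $S'=\emptyset$ otherwise. FDR control gives $\Pp(S'\ne\hat S)\le2q$ and $\E|S'\setminus S|\le2qs$. So the probabilities $\alpha_j=\Pp(j\in S'\mid\text{the section of $j$ is empty})$ have average at most $4q/N$.

The likelihood ratio of a shift by $aA_j$ has second moment $e^{a^2}$. By Cauchy--Schwarz, $\Pp(j\in S'\mid x_j=a)\le(\alpha_je^{a^2})^{1/2}$, and these numbers have average at most $1/4$. Thus $\E|\hat S\cap S|\le s/8+2qs\le s/4$, while $\E|S|=s/2$. The error is at least $a^2s/4\ge csL_q$.
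\end{proof}

\begin{lemma}[Hidden Erasures]\label{lem:erase}
Let $T$ be a disjoint union of $p$ blocks of $G$ indices. Let $(Z,x)$ be random, where $Z=(Z_1,\dots,Z_p)$ and $Z_r$ is uniform on block $r$. Suppose that $x$ is $s$-sparse, vanishes at each $Z_r$, and has $|x_j|=t$ elsewhere in $T$. If
\[
\frac1p\sum_{r=1}^p\TV(P_{Z_r,y},\,P_{Z_r}\otimes P_y)\le\frac18,
\]
then $\Risk(A,s,q)\ge t^2pG/8$.
\end{lemma}

\begin{proof}
Let $N=|\{r:Z_r\in\hat S\}|\le s$. There are at most $s$ true discoveries, so $\mathrm{FDP}\ge N/(N+s)\ge N/(2s)$. Hence $\E N\le2qs\le p/4$. Replacing each $Z_r$ by an independent copy turns $\E N$ into $\E|\hat S\cap T|/G$ and changes it by at most $p/8$. So $\E|\hat S\cap T|\le3pG/8$. On average, at least $pG-p-3pG/8\ge pG/8$ entries of size $t$ are estimated by zero.
\end{proof}

\begin{lemma}[Sparse Imitation of a Shift]\label{lem:shift}
There is an absolute constant $C_0\ge1$ with the following property. For all $\varepsilon>0$ and $\Omega\ge2$ there are real random variables $(Y_\mu)_{\mu\in\R}$ such that, with $\xi$ an independent standard normal variable,
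\[
\Pp(Y_\mu\ne0)\le C_0\varepsilon+\frac{\Omega^2\mu^2}{\varepsilon},\qquad
\TV(Y_\mu-\mu+\xi,\ Y_0+\xi)\le C_0e^{-\Omega^2/16}.
\]
\end{lemma}

\begin{proof}
If $F$ is a Schwartz function and $f(u)=\frac1{2\pi}\int F(\omega)e^{-i\omega u}d\omega$, integration by parts gives
\begin{equation}\label{eq:fourier}
(1+u^2)|f(u)|\le\frac1{2\pi}\int(|F|+|F''|).
\end{equation}
Fix a smooth, even, real function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\mu\ne0$ put
\[
a=\varepsilon/\mu,\qquad\ell=\mu^2/\varepsilon,\qquad r(\omega)=\ell(e^{i\omega a}-1-i\omega a).
\]
Then $\ell a=\mu$, $r(0)=r'(0)=0$ and $|r''|=\varepsilon$. Let $f_\mu$ be the inverse transform of $r\chi$. It is real and has integral $r(0)=0$. By \eqref{eq:fourier}, $|f_\mu(u)|\le C_1\varepsilon/(1+u^2)$ with $C_1$ absolute. Therefore
\[
\Lambda_\mu=\ell\cdot(\text{unit mass at }a)+\Big(\frac{C_1\varepsilon}{1+u^2}-f_\mu(u)\Big)du
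\]
is a positive measure of total mass $\mu^2/\varepsilon+\pi C_1\varepsilon$. Set $\Lambda_0=C_1\varepsilon(1+u^2)^{-1}du$.

Let $Y'_\mu$ be compound Poisson with jump measure $\Lambda_\mu$. The probability that it is nonzero is at most the mass of $\Lambda_\mu$, and
\[
\E e^{i\omega Y'_\mu}=\exp\int(e^{i\omega u}-1)\,d\Lambda_\mu(u)=e^{i\omega\mu+r(\omega)(1-\chi(\omega))}\,\E e^{i\omega Y'_0}.
\]
Define $Y_\mu=Y'_{\Omega\mu}/\Omega$. The first claim follows. Moreover, $Y_\mu-\mu$ and $Y_0$ have the same characteristic function on $[-\Omega,\Omega]$.

Let $D$ be the difference of their laws and $\varphi$ the standard normal density. Let $f$ be the inverse transform of $F(\omega)=e^{-\omega^2/2}(1-\chi(2\omega/\Omega))$. Comparing transforms gives $D*\varphi=D*f$. By \eqref{eq:fourier},
\[
\tfrac12\|D*\varphi\|_1\le\|f\|_1\le C\int_{|\omega|\ge\Omega/2}(1+\omega^2)e^{-\omega^2/2}d\omega\le Ce^{-\Omega^2/16}.\qedhere
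\]
\end{proof}

\begin{lemma}[Short Representations]\label{lem:volume}
Let $k\le m/2$. Any $2m$ columns of $A$ can be split into sets $T$ and $I$ with $|T|=k$ so that, for each $j\in T$, we have $A_j=Ad^{(j)}$ for some $d^{(j)}$ supported in $I$ with $\|d^{(j)}\|^2\le2$.
\end{lemma}

\begin{proof}
Work in the span of these columns, of dimension $m'\le m$. Choose $I$ of size $2m-k$ that maximizes $D(I)=\det(A_IA_I^\top)$. The maximum is positive. For $j\notin I$, the least-norm representation has $\|d^{(j)}\|^2=A_j^\top(A_IA_I^\top)^{-1}A_j$. With $I'=I\cup\{j\}$, this gives $D(I')=D(I)(1+\|d^{(j)}\|^2)$. By Cauchy--Binet and maximality,
\[
(|I|+1-m')D(I')=\sum_{i\in I'}D(I'\setminus\{i\})\le(|I|+1)D(I).
\]
Hence $\|d^{(j)}\|^2\le m'/(|I|+1-m')\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:log}, only the second term remains. Apply Lemma~\ref{lem:volume} with $k=pG$. Arrange $T$ in a $p\times G$ array whose rows are the blocks, and let $Z$ be a uniformly chosen column of the array. By averaging over signs within each column, we can fix $\iota\in\{\pm1\}^T$ so that, for every value of $Z$,
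\[
\mu^Z=t\sum_{j\in Z}\iota_jd^{(j)}\quad\text{satisfies}\quad\|\mu^Z\|^2\le2pt^2.
\]
Choose the parameters by
\[
\Omega^2=16\log(64C_0m),\qquad\varepsilon=\frac s{256C_0m},\qquad pt^2=\frac{\varepsilon s}{256\,\Omega^2}.
\]

Given $Z$, let $v$ be supported in $I$ with independent entries $v_i$ distributed as $Y_{\mu_i^Z}$. Put $x=t\iota_{T\setminus Z}+v$. Since $A\mu^Z=tA\iota_Z$,
\[
y=tA\iota_T+\sum_{i\in I}(v_i-\mu_i^Z)A_i+w.
\]
The component of $w$ along $A_i$ is standard normal and independent of the rest of $w$. By Lemma~\ref{lem:shift}, replacing $v_i-\mu_i^Z$ by a copy of $Y_0$ changes the law of $y$ by at most $C_0e^{-\Omega^2/16}=1/(64m)$ in total variation. After at most $2m$ replacements we reach a law $Q$ that does not depend on $Z$. So $\TV(P_{y|Z},Q)\le1/32$.

The same lemma gives
\[
\E\big[\|v\|_0\mid Z\big]\le2mC_0\varepsilon+\frac{2\Omega^2pt^2}{\varepsilon}=\frac s{64}.
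\]
Thus $\Pp(\|v\|_0>s/2\mid Z)\le1/32$. For each value of $Z$, condition $v$ on $\|v\|_0\le s/2$. Now $x$ is $s$-sparse and $\TV(P_{y|Z},Q)\le1/16$. It follows that $\TV(P_{Z,y},P_Z\otimes P_y)\le1/8$. Lemma~\ref{lem:erase} and \eqref{eq:pG} give
\[
\Risk(A,s,q)\ge\frac{pt^2G}{8}\ge\frac{cJs^2}{m\log m}.\qedhere
\]
\end{proof}

\subsection{The Exact Order for Gaussian Matrices}

\begin{theorem}[Fixed Gaussian Matrix]\label{thm:gauss}
Let $s\ge4$, $q\le1/64$, $m\ge CsL$ and $\rho=n/(sJ)>1$. Let $A$ be an $m\times n$ standard Gaussian matrix with its columns normalized. With probability at least $1-2e^{-sL}-96\rho^{-1/2}$,
\[
c\,\nu^2s\Big[L_q+\frac{Js\log^2\rho}{m}\Big]\le\Risk(A,s,q)\le C\nu^2s\Big[L_q+\frac{JsL^2}{m}\Big].
\]
\end{theorem}

If $J\le(n/s)^{1-\epsilon}$, then $\log\rho\ge\epsilon\log(n/s)$ and the two bounds match. This covers every $q\le1/64$ when $s\le n^{1/2-\epsilon}$.

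\begin{proof}
Let $X$ be the standard Gaussian matrix and $\bar A=X/\sqrt m$. By \cite[Theorem 9.2]{FR}, the restricted isometry constant of $\bar A$ of order $k$ is at most $\bar\delta\in(0,1)$ with probability at least $1-\eta$, provided $m\ge C\bar\delta^{-2}(k\log(en/k)+\log(2/\eta))$. So with probability at least $1-2e^{-sL}$, its constant of order $3s$ is at most $\bar\delta=C\sqrt{sL/m}\le1/9$.

On this event $A$ admits $\delta=2\bar\delta/(1-\bar\delta)\le1/4$, and Theorems~\ref{thm:fdr} and~\ref{thm:upper} give the upper bound. Rescaling the coordinates also shows that $\Risk(A,s,q)\ge\Risk(\bar A,s,q)/4$. In view of Lemma~\ref{lem:log}, it remains to prove the second term of the lower bound for $\bar A$.

\emph{The prior.} Fix $T$ consisting of $p$ blocks of size $G$. Outside $T$, fix $k=\lfloor s/2\rfloor$ disjoint sections of size $N=\lceil n/s\rceil$. They fit because $k(N+1)\le n/2+s\le n$. Condition on $X_T$. We may assume $\|\bar A_T\|\le2$, since the event above implies it. Put
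\[
b^2=\tfrac1{10}\log\rho,\qquad pt^2=\frac{k^2b^4}{4m},
\]
and note that $kb^2\le m$. Let $Z_1,\dots,Z_p$ be independent and uniform on their blocks. Define
\[
\xi=\frac t{kb}\sum_{r=1}^pX_{Z_r},\qquad a_i=\exp\big(\langle\xi,X_i\rangle-\|\xi\|^2/2\big).
\]
Then $\|\xi\|\le b$. From each section, independently, pick one index with probability proportional to $a_i$. Call the resulting set $V$, and put $x=t\mathbf 1_{T\setminus Z}+b\mathbf 1_V$. This vector is $s$-sparse, and
\begin{equation}\label{eq:yprime}
y':=y-t\bar A\mathbf 1_T=\frac b{\sqrt m}\sum_{i\in V}(X_i-\xi)+w.
\end{equation}
Let $P_Z$ be the law of $y'$ given $X$ and $Z$, and let $Q=\mathcal N(0,(1+kb^2/m)I_m)$. We claim that for each value of $Z$,
\begin{equation}\label{eq:KL}
\E_X\,\mathrm{KL}(P_Z\|Q)\le6ke^{5b^2}/N,
\end{equation}
where $\E_X$ averages over the columns outside $T$.

\emph{A second moment.} Under $\Pp_0$, let these columns be standard Gaussian and let $y'\sim Q$ be independent of them. For a fixed $V$, let $\Pp_V$ shift the columns in $V$ by $\xi$ and generate $y'$ by \eqref{eq:yprime}. Put $\mathcal L_V=d\Pp_V/d\Pp_0$. If $\bar a_r$ is the average of the $a_i$ over section $r$, then
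\begin{equation}\label{eq:LR}
\mathcal L:=N^{-k}\sum_V\mathcal L_V=\Big(\prod_{r=1}^k\bar a_r\Big)\frac{dP_Z}{dQ}(y').
\end{equation}

Let $\ell=|V\cap V'|$. Given $(X_{V\cap V'},y')$, the variables $\mathcal L_V$ and $\mathcal L_{V'}$ are independent under $\Pp_0$. Their common conditional mean is the likelihood ratio $\bar{\mathcal L}$ of $(X_{V\cap V'},y')$, which is $1$ if $\ell=0$. For $\ell\ge1$, an orthogonal change of the shared columns shows that $\bar{\mathcal L}$ depends only on the pair
\[
\Big(\ell^{-1/2}\sum_{i\in V\cap V'}X_i,\ \ (1+kb^2/m)^{-1/2}y'\Big).
\]
Under $\Pp_0$ this pair is standard Gaussian. Under $\Pp_V$ its $m$ coordinate pairs are independent normal vectors with unit variances and correlation $\gamma$, where $\gamma^2=\ell b^2/(m+kb^2)$, and its mean is $(\sqrt\ell\,\xi,0)$.

For $0\prec\Sigma\prec2I$, the likelihood ratio of $\mathcal N(\mu,\Sigma)$ to $\mathcal N(0,I)$ has second moment $\det(\Sigma(2I-\Sigma))^{-1/2}\exp(\mu^\top(2I-\Sigma)^{-1}\mu)$. Since $(1-\gamma^2)^{-1}\le1+\ell b^2/m\le2$,
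\[
\E_0[\mathcal L_V\mathcal L_{V'}]=\E_0\bar{\mathcal L}^2=(1-\gamma^2)^{-m}\exp\Big(\frac{\ell\|\xi\|^2}{1-\gamma^2}\Big)\le e^{3\ell b^2}.
\]
For independent uniform $V$ and $V'$, the overlap $\ell$ is binomial with parameters $k$ and $1/N$. Hence $\log\E_0\mathcal L^2\le ke^{3b^2}/N$.

\emph{The normalizing factors.} The $a_i$ are independent, and $\E a_i^u=e^{u(u-1)\|\xi\|^2/2}$. Therefore $\E\bar a_r=1$ and $\E(\bar a_r-1)^4\le3\E(a_i-1)^4/N^2\le6e^{6b^2}/N^2$. By convexity, $\E\bar a_r^{-2}\le e^{3b^2}$. Cauchy--Schwarz gives
\[
\E[-\log\bar a_r]\le\E\bar a_r^{-1}-1=\E\frac{(\bar a_r-1)^2}{\bar a_r}\le\frac{\sqrt6\,e^{9b^2/2}}{N}.
\]
By Jensen's inequality and \eqref{eq:LR},
\[
\mathrm{KL}(P_Z\|Q)\le\log\int\Big(\frac{dP_Z}{dQ}\Big)^2dQ=\log\E_0[\mathcal L^2\mid X]-2\sum_{r=1}^k\log\bar a_r.
\]
Taking $\E_X$ and using Jensen's inequality again proves \eqref{eq:KL}, because $1+2\sqrt6<6$.

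\emph{Conclusion.} For fixed $X$, the mutual information $\mathrm I(Z;y)$ is at most the average of $\mathrm{KL}(P_Z\|Q)$ over $Z$. By \eqref{eq:KL} and $p\ge s/J$,
\[
\E_X\,\mathrm I(Z;y)\le3s^2\sqrt\rho/n\le3p/\sqrt\rho.
\]
So $\mathrm I(Z;y)\le p/32$ except with probability $96\rho^{-1/2}$. The $Z_r$ are independent, which gives $\sum_r\mathrm I(Z_r;y)\le\mathrm I(Z;y)$. By Pinsker's inequality and concavity, the average total variation in Lemma~\ref{lem:erase} is then at most $1/8$. That lemma yields $\Risk(\bar A,s,q)\ge pt^2G/8\ge cJs^2\log^2\rho/m$.
\end{proof}

\begin{remark}[Consequences]
Let $\delta\le1/4$ and $m\ge CsL/\delta^2$. Apply Theorem~\ref{thm:gauss} with about $CsL/\delta^2$ rows, and append zero rows while keeping $\nu$ fixed. For $J\le(n/s)^{1-\epsilon}$ and large $n/s$, this shows that $\nu^2s[L_q+\delta^2JL]$ is the exact worst-case order over matrices with restricted isometry constant at most $\delta$.

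At the level $q=s/m$ of \cite{ZX}, with $CsL\le m\le s^2$, the theorem gives $\Risk\ge c\nu^2s\log^2(n/m)$. So if $m\le n^{1-\epsilon}$, no procedure with a typical fixed Gaussian matrix attains the order $\nu^2s\log n$ over all $s$-sparse signals at that level.
\end{remark}

\subsection{Optimal Recovery with Knockoff Randomization}

\begin{theorem}[FDR Control for Any Decoder]\label{thm:decoy}
Let $B$, $\mathcal D$ and $x\in\R^n$ be arbitrary, and let $w$ have any law independent of the labels. Then \Decoy{} has $\mathrm{FDR}\le q$, and for every realization
\begin{equation}\label{eq:transfer}
\|\hat x-x\|\le\sqrt3\,\|z-x^\uparrow\|,\qquad\|\hat x-x\|_\infty\le2\|z-x^\uparrow\|_\infty.
\end{equation}
In particular, $S\subseteq\hat S$ whenever $\min_{j\in S}|x_j|>2\|z-x^\uparrow\|_\infty$.

Suppose in addition that $B$ has unit-norm columns and restricted isometry constant of order $3s$ at most $1/4$, that $x$ is $s$-sparse, and that $w$ is as in \eqref{eq:model}. With the decoder of Lemma~\ref{lem:pilot}(b),
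\[
\E\|\hat x-x\|^2\le C\nu^2sL_q.
\]
\end{theorem}

\begin{proof}
\emph{FDR.} Condition on $w$, on $(c_j)_{j\in S}$ and on any randomness of the decoder. This fixes $y$, $z$, all $|W_j|$, and the signs of $W_j$ on $S$. The signs at the $n_0$ null indices with $W_j\ne0$ remain independent, and each is positive with probability $1/K$.

Order these indices by decreasing $|W_j|$. Let $Y_i$ count the positive signs among the first $i$, and put $R_i=Y_i/(1+i-Y_i)$. Given $Y_i,\dots,Y_{n_0}$, the $i$-th sign is positive with probability $Y_i/i$. The conditional mean of $R_{i-1}$ is therefore $R_i$ if $Y_i<i$, and $R_i-1$ otherwise. So $R_i$ is a supermartingale as $i$ decreases.

The number $i^*$ of these indices with $|W_j|\ge\tau$ is a stopping time for this backward filtration. If $\tau<\infty$, then $|\hat S|\ge1+N^-(\tau)$. Hence $\mathrm{FDP}\le R_{i^*}$ in all cases. Optional stopping and the identity $\binom{n_0}u\frac u{n_0-u+1}=\binom{n_0}{u-1}$ give
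\[
\mathrm{FDR}\le\E R_{n_0}\le\frac{1/K}{1-1/K}\le q.
\]

\emph{Error.} Let $z^\circ=(z_{jc_j})_j$, and let $\tilde z$ collect the other entries of $z$. The entries of $z-x^\uparrow$ are those of $z^\circ-x$ together with those of $\tilde z$. Also $\hat x-x=(z^\circ-x)-z^\circ_{\hat S^c}$ and $|z_j^\circ|\le|W_j|$.

If $W_j<0$, then $|W_j|$ is the size of a knockoff entry of coordinate $j$. So $\sum_{W_j<0}W_j^2\le\|\tilde z\|^2$. For the discarded positive statistics, we claim that
\begin{equation}\label{eq:dominate}
|\{j:t\le W_j<\tau\}|\le N^-(t)\qquad\text{for all }t>0.
\end{equation}
Indeed, suppose the left side is positive, and let $t'$ be the least $|W_j|$ that is at least $t$. Then $t'<\tau$, so $N^+(t)=N^+(t')\le N^-(t')=N^-(t)$.

Integrating \eqref{eq:dominate} against $2t\,dt$ gives $\sum_{0<W_j<\tau}W_j^2\le\|\tilde z\|^2$. Thus
\[
\|\hat x-x\|\le\|z^\circ-x\|+\sqrt2\|\tilde z\|\le\sqrt3\|z-x^\uparrow\|.
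\]
Inequality \eqref{eq:dominate} also shows that every discarded $|W_j|$ is at most $\|\tilde z\|_\infty$. This proves \eqref{eq:transfer}. A missed index $j$ has error $|x_j|$, which gives the inclusion statement.

Finally, apply Lemma~\ref{lem:pilot}(b) to $B$ and $x^\uparrow$, conditionally on the labels. It gives $\E\|z-x^\uparrow\|^2\le600\nu^2s\log(enK/s)$, and $K\le3/q$.
\end{proof}

A normalized Gaussian dictionary has the required property with high probability once $m\ge CsL_q$. By Lemma~\ref{lem:log}, the order $\nu^2sL_q$ is optimal among all random matrices with unit-norm columns when $s\ge4$ and $q\le1/64$. At $q=s/m$ it gives the error $O(\sigma\sqrt{s\log n/m})$ sought in \cite{ZX}, now for $m<n$ and with no margin or orthogonality condition.

\section{Discussion and Conclusions}
Finite-sample FDR control is compatible with minimax reconstruction under restricted isometry alone, and its cost depends on whether the matrix is fixed. To reach squared error $O(\nu^2sL_q)$ for all $s$-sparse signals, a fixed compressive matrix needs $s\min\{1/q,s\}$ measurements up to logarithmic factors, and this many suffice. A knockoff-randomized matrix needs only $O(s\log(n/(qs)))$.

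Some questions remain. For general matrices, our lower bound matches the Gaussian upper bound only up to logarithms. For Gaussian matrices we have not determined the logarithmic factor when $J$ approaches or exceeds $n/s$. \Energy{} uses an auxiliary random number and known bounds on the sparsity and noise level. Its constants are not optimized, and we report no experiments.

\end{document}
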